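# Optimal averaged performance of linear stochastic MPC with risk-averse constraints via nonlinear tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect-feedback stochastic model predictive control (MPC) enforces risk-averse constraints in closed loop. Its averaged performance, however, is in general only known to be optimal up to a constant gap and under a dissipativity hypothesis. We remove the gap and the hypothesis by making the error process nonlinear. We assume a controllable linear system, i.i.d. noise with a finite moment of order $r>1$, a coercive stage cost of growth order $r$, and a strictly feasible affine feedback. For value-at-risk constraints with continuous costs, and for conditional value-at-risk constraints with Lipschitz-type costs, the accumulated expected cost exceeds that of every admissible causal controller by at most a constant. For lower semicontinuous convex risk measures that are finite on the noise and the initial state, and convex costs, the averaged cost is optimal. The constraints may remain active forever. The offline design uses an optimal stationary law or trajectory, which we show to exist but do not compute, and the controller may be randomized.

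## I. INTRODUCTION

Indirect feedback [1] gives closed-loop constraint guarantees in stochastic MPC with unbounded noise. The state is split into a nominal part, which is optimized online, and an error process, or *tube*, which is generated by a fixed linear gain. Schießl, Ou, Baumann, Faulwasser and Grüne [2] extended this scheme to constraints defined by risk measures. Their main result [2, Cor. 4.9] places the averaged closed-loop cost in an interval $[\ell^s,\ell^s+C_f]$. It assumes dissipativity at a stationary pair of cost $\ell^s$ and a terminal cost that satisfies a decrease condition up to $C_f$. These hypotheses are verified there only for linear-quadratic Gaussian problems in which the stationary law of the unconstrained regulator already satisfies the constraints.

Related work does not settle the case of active constraints either. Indirect feedback has been extended to nonlinear systems [3] and to distributionally robust risk constraints [4]. The scheme of [5] optimizes affine policies online, but its averaged bound is the cost of a fixed linear gain. The near-optimality results for stochastic economic MPC in [6], [7] assume turnpike or dissipativity properties in the sense of [8].

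We keep the indirect-feedback architecture and change only the tube. That other splittings preserve the guarantees was conjectured in [2, Sec. IV-B]. Under the growth, structure and strict feasibility assumptions of Section II, our contributions are as follows.

(i) We construct a tube for which the averaged closed-loop cost equals the optimum over all admissible causal controllers. It works for any horizon for which the first MPC problem is feasible. That problem is the one of [2] with a singleton terminal set.

(ii) For two classes of risk measures, containing the value-at-risk (VaR) and the conditional value-at-risk (CVaR) respectively, the total regret is bounded uniformly in time. Dissipativity at a stationary law then follows for VaR with continuous costs and for CVaR with convex costs. For CVaR with strongly convex costs, the closed loop converges almost surely to the optimal stationary process.

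(iii) We show that the framework of [2] cannot give these results. In a scalar Gaussian problem with an active CVaR constraint, every linear tube is strictly suboptimal. With a nonconvex cost, dissipativity can fail at every stationary pair although (i) applies.

Several ingredients are classical. We use the available storage of [9], whose role in economic MPC is studied in [10], and the terminal-constraint argument of [11]. Bounded deviation from the minimal average cost and midpoint turnpike arguments come from the theory of optimal growth and infinite-horizon control [12]–[14]. Occupation measures and randomly timed policy switches are standard for Markov decision processes [15], [16]. The new step is Lemma 4.3, which moves onto and off a trajectory with active constraints at bounded cost, without violating a constraint at any time.

Section II states the problem and Section III the algorithm. Section IV contains the guarantees. Section V treats the linear-quadratic Gaussian case, Section VI gives the nonconvex example, and Section VII concludes.

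## II. PROBLEM FORMULATION

Let $(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times l}$ be controllable, fix $r\in(1,\infty)$, and consider
$$X(k+1)=AX(k)+BU(k)+W(k).\tag{1}$$
The noise is i.i.d. and independent of the initial state $X_0$, and $X_0,W(0)\in L^r$. We write $Y=(Y_x,Y_u)$ for a state-input pair. The stage cost is $\ell(Y)=\mathbb E[g(Y)]$, where $g$ is continuous and, possibly after adding a constant,
$$c^{-1}|y|^r\le g(y)\le c(1+|y|^r)\tag{2}$$
for some $c>0$. The constraints are
$$\rho_i(h_i^\top Y(k))\le p_i,\qquad i=1,\dots,M.\tag{3}$$
As in [2], each $\rho_i:L^r\to\mathbb R\cup\{\infty\}$ is monotone, translative and law-invariant.

**Definition 2.1.** A *trajectory* of length $L\le\infty$ is a sequence $Y(k)\in L^r$, $0\le k<L$, that obeys (1). It must be adapted to a filtration $(\mathcal F_k)$ for which $W(k)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Its initial law is arbitrary. It is *admissible* if (3) holds for all $k<L$. We set $J_L(Y)=\sum_{k<L}\ell(Y(k))$.

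This covers all causal controllers with finite stage costs, including nonlinear, history-dependent and randomized ones.

We call laws $\mu_0,\mu_1,\dots$ with finite $r$-th moments *consistent* if, for $(X,U)\sim\mu_k$ and independent noise $W$, the law of $AX+BU+W$ is the state marginal of $\mu_{k+1}$. The laws of a trajectory are consistent. Conversely, any consistent sequence can be *realized* by a trajectory driven by a prescribed noise sequence: draw $X(0)$ from the state marginal of $\mu_0$ and $U(k)$ from $\mu_k(du\mid X(k))$, using fresh independent randomness. Consistency is preserved under weak limits with bounded $r$-th moments.

A law $\mu$ is *stationary* if $\mu,\mu,\dots$ is consistent. Admissible stationary laws correspond to the stationary pairs of [2], except that we allow randomized feedback.

**Assumption 2.2.** One of the following holds.

- **(R1)** Every $\rho_i$ is a shortfall risk, $\rho_i(Z)=\inf\{t:\mathbb E\,\phi_i(Z-t)\le0\}$. Here $\phi_i$ is nondecreasing and left-continuous, takes both signs, and satisfies $|\phi_i(v)|\le c(1+|v|)$.
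- **(R2)** Every $\rho_i$ is convex with $\rho_i(Z)\le c(1+\|Z\|_r)$, and $|g(y)-g(y')|\le c(1+|y|+|y'|)^{r-1}|y-y'|$.
- **(R3)** The cost $g$ is convex. Every $\rho_i$ is convex, lower semicontinuous on $L^r$, and finite at $a^\top X_0$ and $a^\top W(0)$ for all $a\in\mathbb R^n$.

These cases cover the four risk measures considered in [2], with $\alpha\in(0,1)$. Case (R1) contains the expectation and $\mathrm{VaR}_{1-\alpha}$, the latter with $\phi(v)=\mathbf 1_{v>0}-\alpha$. Case (R2) contains $\mathrm{CVaR}_{1-\alpha}$. Under (R2) each $\rho_i$ is continuous, so (R2) with convex $g$ implies (R3).

If $X_0$ and $W(0)$ have finite moment generating functions, (R3) contains the convex risk measure $\mathrm{EVaR}_{1-\alpha}(Z)=\inf_{t>0}t^{-1}\ln(\mathbb E e^{tZ}/\alpha)$ of [17]. To check lower semicontinuity, let $Z_j\to Z$ in $L^r$, $q_j\to q$ and $\mathbb E e^{t_j(Z_j-q_j)}\le\alpha$. Jensen's inequality keeps $t_j$ away from zero, so along a subsequence $t_j\to t\in(0,\infty]$. Fatou's lemma gives $\mathbb E e^{t(Z-q)}\le\alpha$ if $t<\infty$, and $Z\le q$ otherwise. In both cases $\mathrm{EVaR}_{1-\alpha}(Z)\le q$.

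Define
$$G_i(Y)=\begin{cases}\mathbb E\,\phi_i(h_i^\top Y-p_i)&\text{under (R1)},\\ \rho_i(h_i^\top Y)-p_i&\text{under (R2), (R3)}.\end{cases}$$
Then (3) is equivalent to $G_i(Y(k))\le0$; under (R1) this uses left-continuity. Under (R1) and (R2), $G_i(Y)$ is at most a constant times $1+\|Y\|_r$. We need two standard facts, cf. [18].

**Lemma 2.3.** (a) If $Y_j\to Y$ in law and $\sup_j\|Y_j\|_r<\infty$, then $\ell(Y)\le\liminf\ell(Y_j)$ and $G_i(Y)\le\liminf G_i(Y_j)$.

(b) Under (R3), taking a conditional expectation increases neither $\ell$ nor $G_i$.

*Proof.* (a) By Skorokhod's theorem we may assume almost sure convergence. Then $Y_j\to Y$ in $L^1$ and weakly in $L^r$. Fatou's lemma gives the claim for $\ell$. Under (R1), apply it to the nonnegative lower semicontinuous function $\phi_i(v)+c(1+|v|)$. Otherwise $G_i$ is convex and lower semicontinuous, hence weakly lower semicontinuous.

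(b) Averages of conditionally i.i.d. copies of $Y$ converge in $L^r$ to its conditional expectation. Now use law-invariance, convexity and (a). ∎

Fix a horizon $N\ge1$, a stabilizing gain $K$, and $(\bar x,\bar u)$ with $\bar x=A\bar x+B\bar u+\mathbb EW(0)$. The *linear tube* $S$ is the trajectory with
$$S_x(0)=\bar x+X_0-\mathbb EX_0,\qquad S_u(k)=\bar u+K(S_x(k)-\bar x).$$
The next condition is the strict form of [2, Ass. 4.1] for the terminal set $\{\bar x\}$.

**Assumption 2.4.** There is $\eta>0$ with $G_i(S(k))\le-\eta$ for all $i$ and all $k\ge N$.

Assumptions 2.2 and 2.4 are in force from now on. The sequence $S(k)$ is bounded in $L^r$ and converges in law to a stationary law $\mu^\circ$. By Lemma 2.3, $G_i(\mu^\circ)\le-\eta$.

Let $V_L$ be the infimum of $J_L$ over all admissible trajectories of length $L$, with free initial law. Splitting a trajectory gives $V_{L+L'}\ge V_L+V_{L'}$. By Fekete's lemma,
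$$\ell^*:=\lim_{L\to\infty}V_L/L=\sup_L V_L/L\le\ell(\mu^\circ).\tag{4}$$
Every admissible infinite trajectory therefore satisfies $\liminf_L J_L/L\ge\ell^*$.

## III. INDIRECT-FEEDBACK STOCHASTIC MPC WITH GENERAL TUBES

**Definition 3.1.** A *tube* is an infinite trajectory $E$, driven by the plant noise, such that $E(k)=S(k)$ for $k<N$ and $E(k)$ satisfies (3) for $k\ge N$.

The policy generating $E$ is fixed offline. Let $\mathcal F_j$ be generated by $X_0$, $W(0),\dots,W(j-1)$, and any independent auxiliary randomness used by the tube. The controller has this information, since (1) reveals the past noise.

At time $j$, given the nominal state $z_j$, we solve the following problem in $\mathbf v=(v_0,\dots,v_{N-1})$, where $y_k=(z(k),v_k)$:
$$\begin{aligned}\mathcal V_j=\min_{\mathbf v}\ &\sum_{k=0}^{N-1}\mathbb E\big[g(y_k+E(j+k))\mid\mathcal F_j\big]\\ \text{s.t. }&z(k+1)=Az(k)+Bv_k,\quad z(0)=z_j,\quad z(N)=0,\\ &h_i^\top y_k\le p_i-\rho_i(h_i^\top E(j+k)),\quad i\le M,\ k<N.\end{aligned}\tag{5}$$

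**Algorithm 1.** Set $z_0=\mathbb EX_0-\bar x$. For $j=0,1,\dots$:

1. Solve (5) to obtain $\mathbf v^*$.
2. Apply $U^{cl}(j)=v_0^*+E_u(j)$ and set $z_{j+1}=Az_j+Bv_0^*$.
3. Measure $X^{cl}(j+1)$, recover $W(j)$, and update the tube.

By induction, the closed loop satisfies $Y^{cl}(j)=(z_j,v_0^*)+E(j)$. The objective of (5) is almost surely continuous and coercive in $\mathbf v$. Hence a measurable minimizer exists whenever (5) is feasible [19, Thm. 14.37], and we always use one.

**Remark 3.2.** For $E=S$, an affine change of variables turns (5) into the problem of [2] with terminal set $\{\bar x\}$ and unrestricted offsets. The terminal penalty of [2] is then independent of $\mathbf v$. By Definition 3.1, the problem at $j=0$ is the same for every tube. Problem (5) always has $Nl$ variables and linear constraints whose tightenings are determined offline. For quadratic $g$ it is a quadratic program.

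## IV. CLOSED-LOOP GUARANTEES

### A. Recursive Feasibility and Constraint Satisfaction

The arguments of [1], [2] carry over to general tubes.

**Theorem 4.1.** If (5) is feasible at $j=0$, then it is feasible for all $j$, and
$$J_L(Y^{cl})\le\mathbb E\mathcal V_0+\sum_{j<L}\ell(E(N+j))<\infty\qquad\text{for all }L\in\mathbb N.\tag{6}$$

*Proof.* At time $j+1$ use the candidate $(v_1^*,\dots,v_{N-1}^*,0)$. Its first $N-1$ stages inherit feasibility. Its last stage is $y_{N-1}=0$, which is feasible because $E(j+N)$ satisfies (3). The tower property gives
$$\ell(Y^{cl}(j))+\mathbb E\mathcal V_{j+1}\le\mathbb E\mathcal V_j+\ell(E(j+N)).$$
Sum over $j$ and use $\mathcal V_L\ge0$. Finally, $\mathbb E\mathcal V_0<\infty$ by (2), because the first problem has a deterministic feasible point. ∎

**Theorem 4.2.** If (5) is feasible at $j=0$, then $Y^{cl}$ is admissible.

*Proof.* By (2) and (6), $Y^{cl}(j)\in L^r$. The constraints of (5) give, almost surely,
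$$h_i^\top Y^{cl}(j)\le h_i^\top E(j)+p_i-\rho_i(h_i^\top E(j)).\tag{7}$$
Apply $\rho_i$ and use monotonicity and translativity. ∎

### B. Admissible Switching

By controllability there is $K_0$ with $(A+BK_0)^n=0$. Put
$$\Gamma_j=\begin{pmatrix}I\\K_0\end{pmatrix}(A+BK_0)^j.$$
Let $Y,Y'$ be trajectories with common noise and filtration. *Switching from $Y$ to $Y'$ at time $\tau$* means following $Y$ before $\tau$ and
$$Y'(k)+\Gamma_{k-\tau}\big(Y_x(\tau)-Y'_x(\tau)\big)\qquad\text{for }k\ge\tau.$$
The result is a trajectory that coincides with $Y'$ from time $\tau+n$ on.

The $n$ transition steps may violate (3), and $Y'$ may have no slack to absorb this. We therefore spread the switching time, so that the slack of the part that has not yet switched covers the part in transition.

For $0<\varepsilon\le1/(2n)$, $d\in\mathbb Z$ and $\tau\in\mathbb N_0$, define
$$s_d=\exp\big(-\varepsilon(1+d)_+^{1-1/r}\big),\qquad\theta_\tau=s_{\tau-1}-s_\tau,\qquad t_d=s_{d-n}-s_d.$$
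The $\theta_\tau$ are probability weights. The set $\{\tau>d\}$ has weight $s_d$, and $\{d-n<\tau\le d\}$ has weight $t_d$. We have $x^\gamma-(x-n)_+^\gamma\le nx^{\gamma-1}$ for $x>0$ and $\gamma\in(0,1)$, and $e^v-1\le2v$ on $[0,1]$. Hence, for $d\ge0$,
$$t_d\le2n\varepsilon(1+d)^{-1/r}s_d\le s_d,\qquad\text{and}\qquad\sum_{d\ge0}(1+d)s_d<\infty.\tag{8}$$

Under (R2) and (R3), the *$\theta$-average* of trajectories $Y^\tau$ is $\tilde Y=\sum_\tau\theta_\tau Y^\tau$. Under (R1) it is $\tilde Y=Y^{\boldsymbol\tau}$, with an independent index $\boldsymbol\tau\sim\theta$ drawn at the start. In our applications only finitely many of the $Y^\tau(k)$ differ for each $k$. In all cases $\tilde Y$ is a trajectory, and
$$G_i(\tilde Y(k))\le\sum_\tau\theta_\tau G_i(Y^\tau(k)).\tag{9}$$

**Lemma 4.3.** Assume (R1) or (R2). Let $L\le\infty$ and $d(k)=\min\{k,L-1-k\}$. Let $\hat S$ and $Y$ be admissible trajectories of length $L$ with common noise and filtration, such that
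$$\|\hat S(k)\|_r\le b,\qquad G_i(\hat S(k))\le-\eta,\qquad\ell(Y(k))\le b\,(1+d(k)).$$
Then there is an admissible trajectory $\tilde Y$ with $\tilde Y_x(0)=\hat S_x(0)$, with $\tilde Y_x(L)=\hat S_x(L)$ if $L<\infty$, and with
$$\sum_{k<L}\big|\ell(\tilde Y(k))-\ell(Y(k))\big|\le C_b.$$
The constant $C_b$ depends only on $b$, $\eta$ and the problem data.

*Proof.* Let $Y^\tau$ switch from $\hat S$ to $Y$ at time $\tau$ and, if $L<\infty$, back to $\hat S$ at time $L-\tau-n$. If $\tau+n>L-\tau-n$, put $Y^\tau=\hat S$ instead. Every $Y^\tau$ has the required end states, and so does the $\theta$-average $\tilde Y$.

Fix $k$ and write $d=d(k)$. Then
$$Y^\tau(k)=\hat S(k)\ \text{ for }\tau>d,\qquad Y^\tau(k)=Y(k)\ \text{ for }\tau\le d-n.$$
For any $\tau$, $Y^\tau(k)$ equals $\hat S(k)$ or $Y(k)$ plus at most one term $\pm\Gamma_j(\hat S_x-Y_x)(k-j)$ with $j<n$. Since $d(k-j)\le d+n$, (2) yields
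$$\|Y(k)\|_r,\ \|Y^\tau(k)\|_r\le b_1(1+d)^{1/r},\qquad G_i(Y^\tau(k))\le b_2(1+d)^{1/r},$$
with constants $b_1,b_2>0$ that depend only on $b$ and the data. By (8) and (9),
$$G_i(\tilde Y(k))\le-\eta s_d+b_2(1+d)^{1/r}t_d\le s_d(-\eta+2n\varepsilon b_2).$$
Thus $\tilde Y$ is admissible for $\varepsilon=\min\{1,\eta/b_2\}/(2n)$.

The indices with $Y^\tau(k)\ne Y(k)$ have total weight at most $2s_d$. Under (R1), $\ell(\tilde Y(k))=\sum_\tau\theta_\tau\ell(Y^\tau(k))$, so (2) gives
$$\big|\ell(\tilde Y(k))-\ell(Y(k))\big|\le b_3(1+d)s_d.$$
Under (R2), $\|\tilde Y(k)-Y(k)\|_r\le4b_1s_d(1+d)^{1/r}$. The Lipschitz bound on $g$ and Hölder's inequality then give an estimate of the same form. Each value of $d$ occurs at most twice, so (8) completes the proof. ∎

### C. Dissipativity

The following lower bound is uniform in the initial law and in the length of the trajectory.

**Theorem 4.4.** Assume (R1) or (R2). There is $C_\lambda<\infty$ such that
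$$J_L(Y)\ge L\ell^*-C_\lambda\tag{10}$$
for every admissible trajectory of finite length $L$. Moreover, there is a law-invariant function $\lambda$ with $0\le\lambda\le C_\lambda$ such that
$$\ell(X,U)-\ell^*+\lambda(X)-\lambda(AX+BU+W)\ge0\tag{11}$$
for all $(X,U)\in L^r$ that satisfy (3) and are independent of $W$.

*Proof.* Call $\sum_k(\ell^*-\ell(Y(k)))$ the *deficit* of a block of consecutive times. We must bound positive deficits. Replace $Y$ by a sub-block of maximal deficit, again indexed by $0,\dots,L-1$. Every initial and every final block of it has nonnegative deficit, since otherwise removing that block would increase the deficit. As $g\ge0$, it follows that $\ell(Y(k))\le\ell^*(1+d(k))$.

Apply Lemma 4.3, with $\hat S$ a realization of $\mu^\circ$ driven by the same noise. The constant $b$ depends only on $\ell^*$ and $\mu^\circ$. The resulting $\tilde Y$ starts and ends with the same state law, so its sequence of laws can be repeated periodically. Hence $V_{jL}\le jJ_L(\tilde Y)$ for all $j$. Dividing by $j$ and using (4) gives
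$$L\ell^*\le J_L(\tilde Y)\le J_L(Y)+C_b,$$
which is (10) with $C_\lambda=C_b$.

Let $\lambda(X)$ be the supremum of $L\ell^*-J_L(Y)$ over all $L\ge0$ and all admissible $Y$ with $Y_x(0)\sim X$, where $L=0$ contributes zero. Then $0\le\lambda\le C_\lambda$. The law of $(X,U)$ can be placed in front of the laws of any admissible trajectory that starts from the law of $AX+BU+W$. This gives (11). ∎

Next we show that the value $\ell^*$ is attained.

**Theorem 4.5.** (a) Under (R1) or (R3), there is an admissible stationary law $\mu^*$ with $\ell(\mu^*)=\ell^*$. Consequently, under (R1), or under (R2) with convex $g$, the problem is dissipative at $\mu^*$ in the sense of (11).

(b) Under (R2), there is an admissible infinite trajectory $Y^*$ with $J_j(Y^*)\le j\ell^*+C_\lambda+1$ for all $j$.

*Proof.* By (4), for each $L$ there is an admissible $Y^L$ with $J_L(Y^L)\le L\ell^*+1$.

(a) Under (R1), let $\mu_L$ be the uniform mixture of the laws of $Y^L(0),\dots,Y^L(L-1)$. Its state marginal and the law of its successor state differ by $O(1/L)$ in total variation.

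Under (R3), write $\mathbb E[Y^L(k)\mid W(0),\dots,W(k-1)]=f_k(W(0),\dots,W(k-1))$, where only the state part $f_{L,x}$ is defined for $k=L$. Extend the noise to negative times and let $\mu_L$ be the law of
$$\bar Y=\frac1L\sum_{k=0}^{L-1}f_k(W(-k),\dots,W(-1)).$$
Taking conditional expectations in (1) gives
$$A\bar Y_x+B\bar Y_u+W(0)=\frac1L\sum_{k=1}^{L}f_{k,x}(W(1-k),\dots,W(0)).$$
The same average over $k=0,\dots,L-1$ has the law of $\bar Y_x$. The two averages differ in $L^r$ by at most $(\|Y^L_x(0)\|_r+\|Y^L_x(L)\|_r)/L$, which is $O(L^{1/r-1})$ by (2).

In both cases $G_i(\mu_L)\le0$ and $\ell(\mu_L)\le\ell^*+1/L$. This follows from linearity in the law under (R1), and from convexity and Lemma 2.3(b) under (R3). By (2) the $\mu_L$ are tight. Any limit point $\mu^*$ is stationary, and by Lemma 2.3(a) it is admissible with $\ell(\mu^*)\le\ell^*$. The reverse inequality follows from (4).

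(b) Applying (10) to the last $L-j$ stages of $Y^L$ gives $J_j(Y^L)\le j\ell^*+C_\lambda+1$. For each $k$, the laws of $Y^L(k)$ therefore have bounded $r$-th moments. A diagonal subsequence converges to a consistent sequence of laws. By Lemma 2.3(a), its realization has the stated properties. ∎

### D. Averaged and Non-Averaged Performance Optimality

It remains to turn these optimal objects into tubes.

**Lemma 4.6.** Let $Y^*$ be an admissible infinite trajectory. Suppose that either

(a) (R1) or (R2) holds and $\ell(Y^*(k))=O(1+k)$, or

(b) (R3) holds and the law of $Y^*(k)$ does not depend on $k$.

Then there are a tube $E$ and a constant $C_E$ with
$$\sum_{j<L}\ell(E(N+j))\le J_L(Y^*)+C_E\qquad\text{for all }L.$$
In case (b) the tube uses no auxiliary randomness.

*Proof.* Set $E=S$ before time $N$, and relabel time $N$ as $0$. Realize the laws of $Y^*$ with the plant noise from that time on. Case (a) is Lemma 4.3 with $L=\infty$ and $\hat S=S$.

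In case (b), a correction proportional to $Y^*_x(\tau)$ could have infinite risk. We therefore switch to
$$T^\tau(k)=\mathbb E[Y^*(k)\mid W(\tau),\dots,W(k-1)],\qquad k\ge\tau.$$
This is a trajectory that starts at the deterministic state $x^*=\mathbb EY^*_x(0)$. By Lemma 2.3(b) it is admissible and $\ell(T^\tau(k))\le\ell(Y^*(k))$. Let $Y^\tau$ switch from $S$ to $T^\tau$ at time $\tau$, and let $E=\sum_\tau\theta_\tau Y^\tau$. With $D^\tau(k)=S(k)+\Gamma_{k-\tau}(S_x(\tau)-x^*)$, regrouping gives the convex combination
$$E(k)=\sum_{\tau\le k}\theta_\tau T^\tau(k)+(s_k-t_k)S(k)+\sum_{k-n<\tau\le k}\theta_\tau D^\tau(k).$$

Since $A+BK$ is stable, $h_i^\top D^\tau(k)$ is a uniformly bounded constant plus $a_{\rm in}^\top X_0+\sum_ja_j^\top W(j)$, where $|a_{\rm in}|+\sum_j|a_j|\le\bar a$ uniformly in $k$ and $\tau$. The random part is thus a convex combination of variables $a^\top X_0$ and $a^\top W(j)$ with $|a|\le\bar a$. The functions $a\mapsto\rho_i(a^\top X_0)$ and $a\mapsto\rho_i(a^\top W(0))$ are finite and convex, hence bounded on this ball. So $G_i(D^\tau(k))\le b_4$ for some $b_4\ge0$ independent of $k$, $\tau$ and $\varepsilon$. By (8),
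$$G_i(E(k))\le-\eta(s_k-t_k)+b_4t_k\le s_k\big(-\eta+2n\varepsilon(\eta+b_4)\big),$$
which is nonpositive for small $\varepsilon$.

Finally, the $Y^\tau(k)$ are uniformly bounded in $L^r$, so $\ell(Y^\tau(k))\le b_5$. Convexity of $g$ gives $\ell(E(k))\le\ell(Y^*(k))+2b_5s_k$, and the last term is summable. ∎

We can now state the main result.

**Theorem 4.7.** In the setting of Section II, let Assumptions 2.2 and 2.4 hold, and let (5) be feasible at $j=0$ for the linear tube. Then there are a tube and a constant $C$ for which Algorithm 1 is recursively feasible, satisfies (3) at all times, and has the following properties.

(i) $J_L(Y^{cl})\le L\ell^*+C$ for all $L$, and
$$\lim_{L\to\infty}\frac1L\sum_{k=0}^{L-1}\ell(X^{cl}(k),U^{cl}(k))=\ell^*.$$
No admissible trajectory has a smaller averaged cost.

(ii) Under (R1) or (R2), for every $L$ and every admissible trajectory $Y$ of length $L$,
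$$J_L(Y^{cl})\le J_L(Y)+C+C_\lambda.$$

Under (R3) the controller can be chosen non-randomized.

*Proof.* Apply Lemma 4.6 to a realization of $\mu^*$ under (R1) or (R3). Under (R2), apply it to the trajectory of Theorem 4.5(b), which satisfies $\ell(Y^*(k))=O(1+k)$ because $g\ge0$. By Remark 3.2, Theorems 4.1 and 4.2 apply, and (6) gives $J_L(Y^{cl})\le L\ell^*+C$. Since $Y^{cl}$ is admissible, (4) gives the rest of (i). Statement (ii) follows from (10). ∎

**Remark 4.8.** For any admissible stationary law $\mu$, Lemma 4.6 and (6) give a tube with $J_L(Y^{cl})\le L\ell(\mu)+C$. In the terminology of [2], $C_f=0$ is thus achievable relative to every stationary pair of finite cost, including a suboptimal one. No terminal cost has to be constructed, whether or not $g$ is quadratic.

### E. Convergence

**Theorem 4.9.** Assume (R2), and suppose that for some $\kappa>0$,
$$g\big(\tfrac{y+y'}2\big)\le\tfrac12g(y)+\tfrac12g(y')-\kappa|y-y'|^2\qquad\text{for all }y,y'.$$
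Then $\mu^*$ is unique and is generated by a deterministic feedback $U^s=\pi^s(X^s)$. If $Y^s$ is a realization of $\mu^*$ driven by the plant noise, the closed loop of Theorem 4.7 satisfies
$$\sum_{k\ge0}\mathbb E|Y^{cl}(k)-Y^s(k)|^2<\infty.$$
In particular, $Y^{cl}(k)-Y^s(k)\to0$ in mean square and almost surely.

*Proof.* The midpoint of two admissible trajectories $Y,Y'$ with common noise and filtration is admissible. Applying (10) to it gives
$$\kappa\sum_{k<L}\mathbb E|Y(k)-Y'(k)|^2\le C_\lambda+\tfrac12\big(J_L(Y)-L\ell^*\big)+\tfrac12\big(J_L(Y')-L\ell^*\big).\tag{12}$$
The choice $Y=Y^{cl}$, $Y'=Y^s$ proves the summability.

Now let $Y,Y'$ realize two optimal stationary laws with the same noise and independent auxiliary randomness. By (12), $\mathbb E|Y(k)-Y'(k)|^2\to0$, so the laws agree. Given $Y_x(k)$, the input $Y_u(k)$ is independent of $Y'(k)$. Hence
$$\mathbb E|Y_u(k)-Y'_u(k)|^2\ge\mathbb E\big|Y_u(k)-\mathbb E[Y_u(k)\mid Y_x(k)]\big|^2.$$
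The right-hand side does not depend on $k$, so it vanishes. ∎

## V. LINEAR-QUADRATIC PROBLEMS WITH GAUSSIAN NOISE

Let $g(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$, and let $W(k)\sim\mathcal N(0,\Sigma_W)$. Let $\Sigma$ solve $\Sigma=(A+BK)\Sigma(A+BK)^\top+\Sigma_W$, and let $X_0$ be Gaussian with covariance at most $\Sigma$. Denote by $\sigma_i$ the standard deviation of $h_i^\top Y$ under $\mu^\circ$, and let $Z_0$ be standard normal.

**Corollary 5.1.** Let all $\rho_i$ equal $\rho$, where $\rho$ is the expectation, VaR with $\alpha\le1/2$, CVaR or EVaR. Suppose that
$$h_i^\top(\bar x,\bar u)+\sigma_i\rho(Z_0)<p_i\qquad\text{for all }i,$$
and that (5) is initially feasible. Then Theorem 4.7(i) holds. Theorem 4.7(ii) and dissipativity hold for the first three measures, and Theorem 4.9 holds for the expectation and CVaR.

*Proof.* The variable $h_i^\top S(k)$ is Gaussian with mean $h_i^\top(\bar x,\bar u)$ and standard deviation at most $\sigma_i$. Since $\rho(Z_0)\ge0$, Assumption 2.4 follows. Assumption 2.2 was verified in Section II. ∎

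Unlike [2, Cor. 5.4], this does not require the stationary law of the linear-quadratic regulator (LQR) to satisfy the constraints. When it violates them, retuning the linear gain is in general not enough.

**Proposition 5.2.** Consider $X(k+1)=aX(k)+U(k)+W(k)$ with $a\ne0$, $W(k)\sim\mathcal N(0,1)$ and $g=qx^2+u^2$, $q>0$. Impose $\rho(X(k))\le p$ with $\rho=\mathrm{CVaR}_{1-\alpha}$, and suppose that the stationary LQR law violates this constraint. Then, for every stabilizing $K$, every admissible infinite trajectory that satisfies (7) with $E=S$ has
$$\liminf_{L\to\infty}J_L/L>\ell^*.$$
In particular, this holds for the closed loop of [2] with any horizon and any terminal ingredients.

*Proof.* Assumption 2.4 holds for sufficiently negative $\bar x$, and (7) does not depend on $\bar x$. So (12) is available.

Extend a realization of $\mu^*$ to all $k\in\mathbb Z$ and condition it on the past noise. By Lemma 2.3(b), we obtain an optimal stationary trajectory $Y^s=(X^s,U^s)$ that is a fixed function of the past noise. It satisfies $\rho(X^s(0))=p$. Otherwise a small step towards the stationary LQR trajectory would remain admissible and lower the cost.

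Put $\beta=a+K$ and $H(k)=m+\sum_{j\ge1}\beta^{j-1}W(k-j)$, with $m$ chosen so that $\rho(H(k))=p$. The difference between $H(k)$ and the right-hand side of (7) at time $k$ tends to zero in $L^2$. Suppose that $\liminf J_L/L=\ell^*$. Then (12) gives $\liminf_k\|X(k)-X^s(k)\|_2=0$. By (7) and joint stationarity of $(X^s,H)$, we get $X^s(0)\le H(0)$ almost surely.

*Step 1: $X^s=H$.* Recall from [18] that
$$\rho(Z)=\max\{\mathbb E[\xi Z]:0\le\xi\le1/\alpha,\ \mathbb E\xi=1\}.$$
For $Z=H(0)$ the unique maximizer is $\xi_H=\alpha^{-1}\mathbf 1_{H(0)>\zeta}$, where $\zeta$ is the $(1-\alpha)$-quantile of $H(0)$. If $\xi$ is a maximizer for $X^s(0)$, then
$$p=\mathbb E[\xi X^s(0)]\le\mathbb E[\xi H(0)]\le p.$$
Hence $\xi=\xi_H$, and $X^s(0)=H(0)$ on $\{H(0)>\zeta\}$. The difference $H(0)-X^s(0)$ depends only on the noise before time $-1$. Given that noise, the event $\{H(0)>\zeta\}$ has positive probability. Thus $X^s(0)=H(0)$ almost surely.

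*Step 2: $H$ is not optimal.* For $\psi\in L^2(\mathcal N(0,1))$, perturb $Y^s$ in the direction
$$\Delta X(k)=\psi(W(k-2)),\qquad\Delta U(k)=\psi(W(k-1))-a\psi(W(k-2)),$$
which preserves (1), causality and stationarity. We have $U^s(0)=(1-a)m+(\beta-a)\sum_{j\ge1}\beta^{j-1}W(-j)$. The derivative of $\ell$ in this direction is therefore $2\,\mathbb E[\Lambda(Z_0)\psi(Z_0)]$, with
$$\Lambda(w)=\big(q+(1-a)^2\big)m+\big(q\beta+(\beta-a)(1-a\beta)\big)w.$$
Since $\xi_H$ is the unique subgradient of $\rho$ at $H(0)$, the derivative of the risk is $\mathbb E[\chi(Z_0)\psi(Z_0)]$, where $\chi(w)=\mathbb E[\xi_H\mid W(-2)=w]$. The function $\chi$ is positive and bounded, and it is nonconstant if $\beta\ne0$.

By optimality, $\mathbb E[\chi\psi]<0$ implies $\mathbb E[\Lambda\psi]\ge0$. Hence $\Lambda=-\nu\chi$ for some $\nu\ge0$. As $\chi$ is bounded, the slope of $\Lambda$ vanishes:
$$a\beta^2-(1+a^2+q)\beta+a=0.$$
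The only root in $(-1,1)$ is the LQR closed-loop pole, and it is nonzero. So $\chi$ is nonconstant, which forces $\nu=0$ and $m=0$. Then $Y^s$ is the stationary LQR trajectory, which is not admissible. This is a contradiction. ∎

## VI. AN EXAMPLE WITHOUT DISSIPATIVITY

Theorem 4.7 also covers problems in which the dissipativity hypothesis of [2] is false. Consider $X(k+1)=U(k)+W(k)$ with $\mathbb P(W=0)=3/4$ and $\mathbb P(W=4)=1/4$, under the constraint $\mathrm{CVaR}_{1/2}(U(k))\le0$. Let $g$ be the squared distance to the set
$$\mathcal Z=\{(0,-1),(4,1)\}\cup\big(\{-1,1,3,5\}\times\{0\}\big).$$
Up to an additive constant, $g$ satisfies (2) with $r=2$, and (R2) holds. Assumption 2.4 holds with $K=0$ and $(\bar x,\bar u)=(0,-1)$, and $\mathbf v=0$ is feasible for the first problem (5).

Starting from $X(0)=1$, choose $U(k)$ so that $Y(k)\in\mathcal Z$. At even times $U(k)=0$. At odd times $U(k)$ equals $-1$ with probability $3/4$ and $1$ with probability $1/4$. Both laws have $\mathrm{CVaR}_{1/2}=0$, so this trajectory is admissible and has zero cost. Hence $\ell^*=0$, and the closed loop of Theorem 4.7 has finite total cost.

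A stationary law of zero cost would be supported on $\mathcal Z$, where the parity of the state alternates. The state would then be even with probability $1/2$, so $U$ would take the values $1,0,-1$ with probabilities $1/8,1/2,3/8$. This gives $\mathrm{CVaR}_{1/2}(U)=1/4>0$.

Every admissible stationary law $\mu$ therefore has $\ell(\mu)>0$. A storage function for the supply $\ell-\ell(\mu)$ would decrease by at least $\ell(\mu)$ per step along the zero-cost trajectory, so it cannot be bounded from below. Thus convexity of $g$ cannot be dropped from the (R2) part of Theorem 4.5(a).

## VII. CONCLUSION

Under Assumptions 2.2 and 2.4, a suitable nonlinear tube makes indirect-feedback MPC optimal on average among all admissible causal controllers, even when the risk constraints are active. Under (R1) or (R2) the total regret is bounded, and a dissipation inequality follows from the assumptions.

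Our hypotheses are stronger than those of [2] in some respects. We need strict feasibility, a singleton terminal set, one of the three structures in Assumption 2.2, and the growth condition (2), which excludes singular $Q$. We do not treat VaR and CVaR constraints simultaneously, and we do not prove bounded regret for EVaR. Efficient offline computation of the optimal tube also remains open.
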